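\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{url}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{df}{Definition}

\newcommand{\N}{\mathbb N}
\newcommand{\Magic}{\textit{Magic}}
\newcommand{\MTG}{\textit{Magic: the Gathering}}
\newcommand{\Pick}{\mathsf{Pick}}
\newcommand{\Hit}{\mathsf{Hit}}
\newcommand{\Pour}{\mathsf{Pour}}
\newcommand{\Brawl}{\mathsf{Brawl}}

\title{One Turn of \MTG{} Can Encode\\ Any Arithmetic Sentence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Biderman (2020) showed that the mate-in-$n$ problem for the card game \MTG{} is $\Delta^0_n$-hard and that the existence of a winning strategy is non-arithmetic. That proof extends a universal Turing machine built inside the game. We give a short proof of both results that simulates no Turing machine and whose positions run on seven different cards. The players name numbers, a finite list of spells already on the stack evaluates a polynomial, and its sign decides the game before the turn ends. Counting an uninterrupted run of one player's decisions as a move, we obtain that mate-in-$n$ is $\Sigma^0_n$-hard. Counting turns instead, mate-in-one is already non-arithmetic. Chance and hidden information play no part in our positions. Given a suitable opening hand and an opponent who does not interfere with the set-up, all of them can be reached with one 60-card deck that was tournament legal when Biderman's paper appeared.
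\end{abstract}

\section{Introduction}

\subsection{Background}

\MTG{} (\Magic{} for short) is a trading card game published by Wizards of the Coast. Its rules bound neither the number of objects in play nor the integers attached to them, so questions of computability arise in the game as it is actually played. Churchill, Biderman, and Herrick (2019) \cite{cbh} proved that the outcome of a game is undecidable even when no decisions remain. Biderman (2020) \cite{b} then showed that restoring the decisions makes mate-in-$n$ $\Delta^0_n$-hard and optimal play non-arithmetic.

We reprove Biderman's two theorems in the following form. Hardness refers to many-one reductions. A \textit{move} is an uninterrupted run of decisions by one player within one turn (see Section~\ref{sec:moves}).

\begin{restatable}{thm}{mate}\label{thm:mate}
For every $n\ge1$, deciding whether a state of two-player \Magic{} is a mate-in-$n$ is $\Sigma^0_n$-hard, and in particular $\Delta^0_n$-hard.
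\end{restatable}

The proof turns a quantified polynomial inequality into a position whose only decisions are the values of the variables. Allowing any number of quantifiers gives the second theorem.

\begin{restatable}{thm}{win}\label{thm:win}
Deciding whether the first player has a winning strategy from a state of two-player \Magic{} is at least as hard as $\emptyset^{(\omega)}$, and so is not arithmetic. This holds even for states from which the game must end during the current turn.
\end{restatable}

\subsection{Previous Work}

The machine of Churchill, Biderman, and Herrick \cite{cbh} simulates a universal Turing machine over a repeating cycle of turns. Biderman \cite{b} pauses that machine, lets the players write one number per round on its tape, removes the input mechanism, and then starts a search for a root of a polynomial. Yin and Churchill (2024) \cite{yc} embed in \Magic{} a whole programming language with player input, which offers another route through a general-purpose computer. For other card games, Nicolosi, Pisciotta, and Bresolin (2026) \cite{npb} study whether a given Yu-Gi-Oh!\ strategy wins, and Dalaklis and Fields (2026) \cite{df} describe a Riftbound strategy that simulates a Turing machine within one turn.

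Several of our ingredients are borrowed. Games in which two players choose the arguments of a polynomial are due to Jones (1982) \cite{j}. Biderman reduces from sentences of this kind, and also mentions that many choices might fit into few turns. Storing numbers in the sizes of creatures, converting damage into counters, and building a position on the first turn with unlimited mana all appear in \cite{cbh}. We recall the use of \textbf{Coat of Arms} to read the size of a population from hobbyist constructions based on ais523's Flooding Waterfall Model \cite{fwm}. The use of \textbf{Volcano Hellion} for arbitrary amounts of damage, and the combinations that supply cards and mana in Section~\ref{sec:real}, are folklore among players.

\subsection{Our Contribution}

Our simplification comes from letting the players supply \textit{every} quantified number. The game then has nothing to search for and only has to evaluate a polynomial. That takes a fixed list of operations, and \Magic{} already has a place for such a list: the stack executes spells in order, and each spell remembers its targets. We therefore need no tape, control states, loops, edited card text, or timing across turns.

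The whole proof is given below, including the set-up, and it uses no result about \Magic{} from earlier work. Our deck has 21 different cards where that of \cite{b} has 58. Theorem~\ref{thm:win} needs only the classical facts about true arithmetic. To count moves in Theorem~\ref{thm:mate} we also use the Davis--Putnam--Robinson--Matiyasevich theorem, which underlies the polynomial sentences of \cite{b} as well.

\subsection{Overview}

Section~\ref{sec:prelim} fixes definitions and a normal form for sentences. Section~\ref{sec:two} gives the construction and proves both theorems. Section~\ref{sec:real} shows how to reach our positions in a real game, and Section~\ref{sec:end} concludes. Appendix~\ref{app} recalls the rules we use.

\section{Preliminaries}\label{sec:prelim}

The first player is Alice and the second is Bob. As in \cite{b,cbh}, players announce numbers in binary, and we ignore the option of conceding. Rule numbers refer to the Comprehensive Rules \cite{rules}. We give the relevant text of each card where it is first used, up to changes of templating, and argue from that text.

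\subsection{Moves and End Games}\label{sec:moves}

A \textit{decision} is a point at which a player has more than one legal option. Following \cite{b}, an \textit{end game} is a state after which there are no decisions.

\begin{df}
A \textit{move} is a maximal sequence of consecutive decisions made by the same player in the same turn. A state is a \textit{mate-in-$n$} if Alice can force an end game that she wins after at most $n$ moves, counting the moves of both players.
\end{df}

The proof in \cite{b} counts whole turns, each of which may contain arbitrarily many actions. Our reduction works for either way of counting. Our end games also finish within the current turn, so it makes no difference whether a mate has to end the game outright.

\subsection{Polynomial Sentences}

A \textit{polynomial sentence} has the form
\begin{equation}\label{eq:phi}
Q_1x_1\cdots Q_mx_m\quad p(x_1,\dots,x_m)\ge0,
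\end{equation}
where each $Q_i$ is $\exists$ or $\forall$, the variables range over $\N=\{0,1,2,\dots\}$, and $p$ has integer coefficients. We use two classical results. First, the set of true first-order sentences of $(\N,0,1,+,\times)$ is many-one equivalent to $\emptyset^{(\omega)}$ and is not arithmetic \cite{r}. Second, every $\Sigma^0_1$ relation $R(\bar x)$ can be written as $\exists\bar y\,(D(\bar x,\bar y)=0)$ for an integer polynomial $D$ (the DPRM theorem \cite{m}).

\begin{lem}\label{lem:nf}
\textup{(a)} Every first-order sentence of arithmetic can be effectively converted into a polynomial sentence with the same truth value.

\textup{(b)} For every $n\ge 1$ and every $\Sigma^0_n$ set $S$ there is an integer polynomial $p$ such that $k\in S$ if and only if $\exists\bar x_1\forall\bar x_2\cdots Q\bar x_n\ p(k,\bar x_1,\dots,\bar x_n)\ge0$.
\end{lem}

\begin{proof}
(a) Push negations inward, so that each literal reads $f=0$ or $f\ne0$ for an integer polynomial $f$. Replace $f\neq0$ by $\exists z\,(f^2-z-1=0)$ and pass to prenex form. Merge $f=0\vee g=0$ into $fg=0$, and $f=0\wedge g=0$ into $f^2+g^2=0$. One equation $D=0$ remains, and we take $p=-D^2$.

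(b) The set $S$ is defined by $n-1$ alternating quantifiers followed by a relation that is $\Sigma^0_1$ if $n$ is odd and $\Pi^0_1$ if $n$ is even. By DPRM that relation is $\exists\bar y\,(D=0)$ or $\forall\bar y\,(D\ne0)$ respectively. Take $p=-D^2$ in the first case and $p=D^2-1$ in the second.
\end{proof}

\section{Two-Player \Magic{} on the Stack}\label{sec:two}

Both theorems follow from one construction.

\begin{prop}\label{prop:main}
From a polynomial sentence $\varphi$ as in \eqref{eq:phi} one can compute a game state $G_\varphi$ with the following properties. The only decisions left are to announce $x_1,\dots,x_m\in\N$, in this order. Alice announces $x_i$ if $Q_i=\exists$, and Bob does if $Q_i=\forall$. The game then ends in the same turn. Alice wins if $p(x_1,\dots,x_m)\ge0$, and Bob wins otherwise.
\end{prop}

\subsection{The Board}

Three kinds of permanent do the work:
\begin{itemize}
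\item \textbf{Phytohydra} (``If damage would be dealt to Phytohydra, put that many +1/+1 counters on it instead'');
\item \textbf{Coat of Arms} (``Each creature gets +1/+1 for each other creature on the battlefield that shares at least one creature type with it'');
\item \textbf{Platinum Angel} (``You can't lose the game and your opponents can't win the game'').
\end{itemize}
We start in Alice's main phase, with no damage on any creature and with the following board. Section~\ref{sec:real} explains how to build it.
\begin{enumerate}
\item[(B1)] Each player has 0 life and one \textbf{Platinum Angel}. Alice's Angel is a 4/4. Bob's is a 0/4 with no creature types.
\item[(B2)] Bob's other creatures are four Elf Warrior tokens of base size 1/1 and a supply of \textbf{Phytohydra}s, each a 0/4 with no creature types. Alice has no Elves or Warriors. There is one \textbf{Coat of Arms}.
\item[(B3)] Neither player has a spell to cast, an ability to activate, or any other way to act while the stack is non-empty. No other permanent affects the resolution of the stack.
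\end{enumerate}

By (B1), the first player whose Angel dies loses. By (B3), the players must pass whenever they have priority, so the objects on the stack resolve one at a time from the top.

Bob's \textbf{Phytohydra}s are our \textit{registers}. The value of a register is its power, and we use the same letter for both. A register is \textit{fresh} if no earlier instruction has used it, in which case its value is $0$. We write $e$ for the current number of Elves. Because of \textbf{Coat of Arms}, each Elf has power and toughness $e$, while the registers and Angels are unaffected. We single out one of the four original Elves and call it the \textit{judge} $J$.

\subsection{The Instructions}

A \textit{program} is a finite list of the four instructions below, waiting on the stack with the first on top. All targets have already been chosen, and Alice controls all the spells.

\begin{description}
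\item[$\Pick_X(r)$: player $X$ chooses the value of the fresh register $r$.] This is the triggered ability of \textbf{Volcano Hellion} (``When Volcano Hellion enters the battlefield, it deals an amount of damage of your choice to you and target creature. The damage can't be prevented''), controlled by $X$ and targeting $r$. The amount is any natural number, chosen on resolution (rules 107.1b and 608.2d). The Angel makes the damage to $X$ harmless. The damage to $r$ becomes counters, since \textbf{Phytohydra} replaces damage and does not prevent it (rules 614.1a and 615.1a).

\item[$\Hit(s,t)$: creature $s$ deals its power in damage to creature $t\neq s$.] This is \textbf{Deadshot} (``Tap target creature. It deals damage equal to its power to another target creature''). It works whether or not $s$ is already tapped (rule 609.3). If $t$ is a register, the power of $s$ is added to $t$.

\item[$\Pour(r)$: add the value of register $r$ to $e$.] Take a fresh register $f$. The instruction is $\Hit(r,f)$ followed by \textbf{Mercy Killing} on $f$ (``Target creature's controller sacrifices it, then creates X 1/1 green and white Elf Warrior creature tokens, where X is that creature's power''). This uses up $f$ and leaves $r$ unchanged.

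\item[$\Brawl$: store $e^2$ plus the sum of all registers in a fresh register.] This is \textbf{Alpha Brawl} on the fresh register (``Target creature an opponent controls deals damage equal to its power to each other creature that player controls, then each of those creatures deals damage equal to its power to that creature''). The target has power $0$ and deals no damage. Then each of the $e$ Elves deals $e$ damage to it, each other register deals its value, and Bob's Angel deals none.
\end{description}
Only $\Pick$ involves a decision.

\begin{lem}\label{lem:eval}
From $p\in\mathbb Z[x_1,\dots,x_m]$ one can compute an integer $N>0$ and a program without $\Pick$ that has the following effect. If it starts with $e=4$, with $x_1,\dots,x_m$ in designated registers and with all other registers fresh, then it ends with two designated registers $A$ and $B$ satisfying $A-B=N\,p(x_1,\dots,x_m)$. It damages no Elf or Angel.
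\end{lem}

\begin{proof}
We write the program one instruction at a time, keeping track of $e$ and the registers as polynomials in $x_1,\dots,x_m$. Let $V$ be the span of these polynomials over $\mathbb Q$. At the start $V$ contains $1,x_1,\dots,x_m$. A $\Pour$ leaves $V$ unchanged, and a $\Brawl$ adjoins $e^2$ to it. As long as we use only these two instructions, $e$ is $4$ plus a sum of register values, so $V$ is spanned by $1$ and the registers.

Let $t$ be a register or a sum of two registers. One or two $\Pour$s increase $e$ by $t$. Do this twice, with a $\Brawl$ before, between and after. If $e_0$ is the value of $e$ beforehand, then $V$ now contains
\[
e_0^2-2(e_0+t)^2+(e_0+2t)^2=2t^2 .
\]
For registers $r$ and $s$, taking $t=r$, $t=s$ and $t=r+s$ in turn puts $rs$ in $V$. By bilinearity we can therefore put the product of any two elements of $V$ in $V$. Repeating this, we obtain every monomial of $p$, and hence $p$.

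Now clear denominators to write $Np$ as an integer combination of $e$ and the registers, and take fresh registers $A$ and $B$. For each term $\lambda s$, append $|\lambda|$ copies of $\Hit(s,A)$ if $\lambda>0$, or of $\Hit(s,B)$ if $\lambda<0$. For the term in $e$, use the judge as the source.
\end{proof}

\subsection{Deciding the Game}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
The state $G_\varphi$ consists of the board above and the following program, with as many registers as the program uses. First come $m$ $\Pick$s on distinct registers, the $i$th controlled by Alice if $Q_i=\exists$ and by Bob otherwise. Next comes the program of Lemma~\ref{lem:eval}. The last five instructions are
\[
\Hit(J,A),\quad \Pour(B),\quad \Hit(A,J),\quad \Hit(J,\text{Alice's Angel}),\quad \Hit(A,\text{Bob's Angel}).
\]
This state is computable from $\varphi$, and its only decisions are the $\Pick$s.

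Let $a$, $b$ and $e_0\ge4$ be the values of $A$, $B$ and $e$ just before the last five instructions. After the first two, $A$ has power $a+e_0$, and the judge has power and toughness $b+e_0$. The third therefore kills the judge exactly when $a\ge b$, that is, when $p(x_1,\dots,x_m)\ge0$.

If the judge survives, it deals $b+e_0\ge4$ damage to Alice's Angel, and Bob wins. If the judge dies, the fourth instruction deals no damage, because its first target is gone (rule 608.2b). The fifth then deals $a+e_0\ge4$ damage to Bob's Angel, and Alice wins.
\end{proof}

By induction on the number of quantifiers, Alice has a winning strategy from $G_\varphi$ if $\varphi$ is true, and Bob has one if $\varphi$ is false.

\mate*
\begin{proof}
Let $S$ be a $\Sigma^0_n$ set, and let $\varphi_k$ be the sentence for $k\in S$ given by Lemma~\ref{lem:nf}(b). Each block of like quantifiers is one move in $G_{\varphi_k}$, so every play has at most $n$ moves. If $k\in S$, then $G_{\varphi_k}$ is a mate-in-$n$. If $k\notin S$, then Bob has a winning strategy and Alice has no mate of any length. The last claim holds because $\Delta^0_n\subseteq\Sigma^0_n$.
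\end{proof}

\win*
\begin{proof}
Given a sentence of arithmetic, convert it to a polynomial sentence $\varphi$ by Lemma~\ref{lem:nf}(a) and compute $G_\varphi$. Every play from $G_\varphi$ ends in the current turn, and Alice has a winning strategy exactly when the given sentence is true.
\end{proof}

In particular, if turns are counted in place of moves, then mate-in-$n$ is $\emptyset^{(\omega)}$-hard for every $n\ge1$.

\section{Playability in the Real World}\label{sec:real}

It remains to show that our states occur in real games. Every card in Table~\ref{tab:deck} had been printed, and was legal in the Legacy format, when \cite{b} appeared. As in \cite{b,cbh}, we set aside tournament time limits.

\begin{table}[htbp]
\centering
\caption{Alice's 60-card deck}\label{tab:deck}
\begin{tabular}{l|l|l}
Cards and Mana & Set-Up & Construction\\
\hline
3 Lotus Petal & 1 Identity Crisis & 1 Phytohydra\\
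1 Show and Tell & 1 Cackling Counterpart & 1 Coat of Arms\\
1 Omniscience & 1 Fractured Identity & 1 Platinum Angel\\
1 Enter the Infinite & 1 Ego Erasure & 1 Volcano Hellion\\
1 Vedalken Orrery & 1 Flame Rift & 1 Deadshot\\
2 Seething Song & 1 Bolt Bend & 1 Mercy Killing\\
1 Reiterate & 37 Island & 1 Alpha Brawl
\end{tabular}
\end{table}

\begin{prop}
Suppose that Alice goes first, that her opening hand includes the three \textbf{Lotus Petal}s, \textbf{Show and Tell}, \textbf{Omniscience} and \textbf{Enter the Infinite}, and that Bob takes no optional action during the set-up. Then for every $\varphi$, and whatever Bob's deck is, she can reach the board and program of $G_\varphi$ in her first main phase.
\end{prop}

\begin{proof}
\textit{Cards.} Alice sacrifices the Petals for three blue mana and casts \textbf{Show and Tell}, which lets her put \textbf{Omniscience} onto the battlefield (``You may cast spells from your hand without paying their mana costs''). With \textbf{Enter the Infinite} she draws her library and puts back one \textbf{Island}. She casts \textbf{Vedalken Orrery} (``You may cast spells as though they had flash'') and exiles Bob's hand and graveyard with \textbf{Identity Crisis}. She then casts the 4/4 \textbf{Platinum Angel}, the 1/1 \textbf{Phytohydra} and the 6/5 \textbf{Volcano Hellion}, choosing $0$ damage for the Hellion.

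\textit{Copies.} She resolves one \textbf{Seething Song}, which adds five red mana, and leaves the other on the stack. \textbf{Reiterate} (``Copy target instant or sorcery spell. You may choose new targets for the copy'') returns to her hand whenever she pays its buyback cost of three mana. Each copy of the Song thus gains two mana. She can now make as many copies as she likes of any instant or sorcery that she leaves on the stack.

She leaves there \textbf{Cackling Counterpart} (``Create a token that's a copy of target creature you control'') and \textbf{Fractured Identity} (``Exile target nonland permanent. Each player other than its controller creates a token that's a copy of it''). A copy of the first, followed by a copy of the second aimed at the new token, gives Bob a copy of any of her creatures. She gives him an Angel. Her six remaining instants and sorceries other than \textbf{Reiterate} now have whatever targets they need, and she casts them and leaves them on the stack too. None of these originals will resolve, and from here on their names refer to copies.

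\textit{The board.} Alice gives Bob one \textbf{Phytohydra} for each register and makes each a 4/4 with three \textbf{Deadshot}s from her own. She resolves \textbf{Ego Erasure} on Bob twice (``Creatures target player controls get $-2/{-0}$ and lose all creature types until end of turn''). His creatures are now 0/4s with no creature types, and creatures he receives later are unaffected (rule 611.2c). She gives him a second Angel and turns it into four Elves with \textbf{Mercy Killing}. She then resolves \textbf{Coat of Arms}, and brings both players from 20 life to 0 with five \textbf{Flame Rift}s (``Flame Rift deals 4 damage to each player''). This establishes (B1) and (B2).

\textit{The program.} Every target of the program is now on the battlefield, and Alice stacks the program from its end to its beginning. For each spell she makes a copy with the required targets and leaves it unresolved. For $\Pick_X(r)$ she gives $X$ a token \textbf{Volcano Hellion} and leaves its ability unresolved. When $X$ is Alice, she aims the ability at $r$. When $X$ is Bob, she first resolves the ability of her own intermediate token for $0$ damage. If Bob then aims his ability elsewhere, she moves it to $r$ with \textbf{Bolt Bend} (``Change the target of target spell or ability with a single target''). In both cases she destroys the token with a \textbf{Deadshot} from the original Hellion, the two being 7/6 under \textbf{Coat of Arms}. The ability stays on the stack (rule 113.7a).

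\textit{Giving up control.} On her last use of \textbf{Reiterate}, Alice does not pay for buyback. Her hand then holds only \textbf{Island}s, which she cannot play while the stack is non-empty (rule 305.1). Bob has no hand, graveyard or mana. No permanent has an activated ability, and no card in Alice's graveyard functions there. Her leftover permanents do nothing while the program resolves, so (B3) holds. The original spells lie below the program, and the game ends before they are reached.
\end{proof}

To fix every detail of $G_\varphi$, take the state that this procedure reaches when Bob's deck is 60 \textbf{Island}s and he aims each ability at the intended register. Every card in a hand or library is then an \textbf{Island}, so the state has no hidden information.

\section{Conclusions and Future Work}\label{sec:end}

Seven cards and a finite stack are enough to make a single turn of \MTG{} as hard as true arithmetic. We have proved lower bounds only. Our end games always terminate, so we do not recover the undecidability of end games from \cite{cbh}, and the argument shows that Biderman's theorems do not depend on it. Each $G_\varphi$ has a fixed finite number of decisions, so our family of positions has degree exactly $\emptyset^{(\omega)}$. It therefore does not settle Biderman's conjecture that this is the degree of the whole game. A natural next step is to ask how few additional cards would let a program rebuild itself on the stack, so that the number of choices is no longer fixed in advance.

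\appendix
\section{The Rules of \Magic{} Used in the Proof}\label{app}

\subsection{Creatures, Counters, and Tokens}

Objects on the battlefield are called \textit{permanents}. An $a/b$ creature is a permanent with \textit{power} $a$ and \textit{toughness} $b$, and each +1/+1 counter on it raises both by one. Creatures normally have \textit{creature types}, such as Elf or Angel. A \textit{token} is a permanent created by an effect and not represented by a card. There is no limit on the number of tokens or counters.

\subsection{Priority and the Stack}

Spells, copies of spells, and triggered abilities wait on the \textit{stack}. Their targets are chosen when they are put there. The player with \textit{priority} may add to the stack or pass. When both players pass in succession, only the top object resolves, after which the player whose turn it is receives priority. So if Bob always passes, Alice can resolve the top object while keeping those below it waiting. A phase cannot end while the stack is non-empty, and mana made in a main phase lasts until that phase ends.

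\subsection{Damage and Losing the Game}

Players begin with 20 life, and damage to a player reduces that total. Before anyone receives priority, the game destroys each creature whose damage this turn has reached its toughness, and makes each player with 0 or less life lose unless an effect forbids it. These checks repeat until none applies. A player with no life therefore loses as soon as their \textbf{Platinum Angel} is destroyed, before the next object on the stack resolves.

\end{document}
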